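# Optimal Table Sizes for Sketch-Based Linear Value Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tug-of-war hashing lets a reinforcement learning agent store a linear value function in a table much smaller than its feature vector. We determine how large this table must be when each feature is hashed a fixed number $d$ of times. Let $k=\frac{1-\gamma\lambda}{(1-\gamma)\epsilon^2}$. Suppose that SARSA($\lambda$) must converge, with probability $1-\delta$, to within normalized error $\epsilon$ of its unhashed limit. We prove that the necessary and sufficient table size is $\Theta(k/\delta)$ for $d=1$, and

$$\Theta\left(\frac{k\log(1/\delta)}{(d-1)^{2\log^*(1/\delta)}}+\Big(\frac{k}{\delta}\Big)^{1/d}\right)$$

for every fixed $d\ge2$, where $\log^*$ is the iterated logarithm. The result covers all $\lambda\in[0,1]$ and arbitrarily correlated features, and it does not depend on the number of states, actions or features. It corrects and extends the bound of Bellemare, Veness and Bowling, and shows that a second hash function reduces the table size from $\Theta(k/\delta)$ to $\Theta(k\log(1/\delta)+\sqrt{k/\delta})$.

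## 1 Introduction

Tile coding and other exhaustive constructions produce sparse feature vectors that are too long to be given one weight per coordinate. Hashing reduces them to a fixed length at a constant cost per active feature. Bellemare et al. [1] proposed attaching a random sign to each hashed feature, as in the tug-of-war sketch, and found that this improves learning on benchmark domains and Atari 2600 games. Their Theorem 2 states that, for SARSA(1), a table of size $12\epsilon^{-2}\log(6|\mathcal S||\mathcal A|/\delta)$ adds at most $\epsilon\|\theta^\pi\|_2\sup\|\phi\|_2$ to the error with probability $1-\delta$. They leave the case $\lambda<1$ open.

That theorem rests on a Johnson-Lindenstrauss lemma for vectors with a small ratio $\|x\|_\infty/\|x\|_2$. The hypothesis is dropped by rescaling, which does not change the ratio. With few hashes, norm preservation is known to require such a hypothesis [6, 10], and Section 4.1 shows that the theorem itself fails without one.

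The guarantees that hold for arbitrary features mostly give up the constant cost of hashing. Ghavamzadeh et al. [7] and Li et al. [15] analyze LSTD and LSTD($\lambda$) with dense Gaussian projections. The sparse transform of Kane and Nelson [13] hashes each feature $O(\epsilon^{-1}\log(1/\delta))$ times. Recent optimal subspace embeddings [8] and injections [2] use a number of hashes that grows with the dimension, and a constant number provably does not suffice for them [9]. For a fixed number $d$ of hashes, the best general bound we can extract from earlier work combines the variance of the sketch [19] with independent repetition [4, 14]. It gives a table of size $O(k\delta^{-1/d})$, with $k$ as in the abstract.

In this paper we find the exact order of the table size for every fixed $d$. Theorem 2 is the upper bound and Theorem 3 is the matching lower bound. At $\delta=1/k$, for example, one hash needs $\Theta(k^2)$ cells and repetition with two hashes gives $O(k^{3/2})$, whereas two hashes in fact need $\Theta(k\log k)$. For $d\ge3$, $\lambda=1$ and $\delta\ge k^{1-d}$, the size is $o(\epsilon^{-2}\log(1/\delta))$ as $\delta\to0$. No Johnson-Lindenstrauss transform is this small [11]. The saving is possible because the agent learns its weights after the hash functions are drawn, and so can undo collisions.

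The closest technique is Price's set query algorithm [16], which recovers a known set of coordinates by peeling a sparse random hypergraph. We borrow its separation of heavy from light coordinates and its elimination along trees. Our upper bound additionally requires the exact tail of the noise that elimination accumulates, and control of arbitrary correlations between features. Our lower bound cancels a column along a tree of collisions, a device also used for subspace injections by Beretta et al. [2], who build on [9].

## 2 Background

We use the setting and notation of [1]. A finite MDP $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with $\gamma\in[0,1)$ is controlled by a fixed policy $\pi$ with value function $Q^\pi$. The induced chain on state-action pairs is irreducible and aperiodic, with transition matrix $P^\pi$ and stationary distribution $\mu$. Functions on $\mathcal S\times\mathcal A$ carry the inner product $\langle f,f'\rangle_\mu=\mathbb E_\mu[ff']$.

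The feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^n$ has a matrix $\Phi$ of full column rank, with columns $f_1,\dots,f_n$. We call $\sigma_j:=\|f_j\|_\mu^2$ the *mass* of feature $j$, and set

$$L^2:=\sum_j\sigma_j=\mathbb E_\mu\|\phi\|_2^2\le\sup_{s,a}\|\phi(s,a)\|_2^2 .$$

Writing $\phi_t=\phi(s_t,a_t)$, SARSA($\lambda$) performs the updates

$$e_t=\gamma\lambda e_{t-1}+\phi_t,\qquad \theta_{t+1}=\theta_t+\alpha_t\,(r_t+\gamma\theta_t\cdot\phi_{t+1}-\theta_t\cdot\phi_t)\,e_t .$$

The step sizes are deterministic, positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Define

$$P_\lambda:=\gamma(1-\lambda)P^\pi(I-\gamma\lambda P^\pi)^{-1},\qquad T^\lambda Q:=Q^\pi+P_\lambda(Q-Q^\pi),\qquad\kappa:=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.$$

**Theorem 1** (Tsitsiklis and Van Roy [18]). *We have $\|P_\lambda\|_\mu\le\kappa<1$. With probability one, $\theta_t$ converges to the unique $\theta^\pi$ satisfying $\Phi\theta^\pi=\Pi T^\lambda\Phi\theta^\pi$, where $\Pi$ is the orthogonal projection onto the range of $\Phi$.*

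Logarithms are natural unless a base is shown. Let $\tau_0=1$ and $\tau_{i+1}=e^{\tau_i}$, and let $\log^*x$ be the least $i\ge0$ with $\tau_i\ge x$.

### 2.1 Tug-of-War Hashing with Several Tables

We divide a memory of $m=db$ cells into $d$ tables of $b$ cells. For each table $l$ and feature $j$ we draw a position $h_l(j)\in\{1,\dots,b\}$ and a sign $\xi_l(j)\in\{\pm1\}$, all uniformly and independently. Column $H_j$ of the matrix $H\in\mathbb R^{m\times n}$ has the entry $\xi_l(j)$ in cell $(l,h_l(j))$ for each $l$, and zeros elsewhere. This is the CountSketch matrix [4], and $d=1$ is the scheme of [1].

The agent runs SARSA($\lambda$) on the features $\tilde\phi=H\phi$. Their matrix is $\Phi H^T$, whose range we denote by $V$. This matrix need not have full rank. However, in an orthonormal basis of its row space the algorithm is SARSA($\lambda$) with full-rank features spanning $V$. By Theorem 1, the value estimates therefore converge almost surely to the unique $\tilde Q$ with $\tilde Q=\Pi_VT^\lambda\tilde Q$, where $\Pi_V$ projects orthogonally onto $V$.

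We study the probability, over $H$, of the guarantee

$$\|\tilde Q-\Phi\theta^\pi\|_\mu\le\epsilon L\|\theta^\pi\|_2. \tag{1}$$

By the triangle inequality, (1) implies the inequality sought in [1]:

$$\|\tilde Q-Q^\pi\|_\mu\le\|\Phi\theta^\pi-Q^\pi\|_\mu+\epsilon\|\theta^\pi\|_2\sup_{s,a}\|\phi(s,a)\|_2. \tag{2}$$

Throughout, $k:=1/((1-\kappa)\epsilon^2)$, which agrees with the abstract. For $d\ge2$ we put $q:=d-1$ and $\Lambda(t):=q^{2\log^*t}$. The critical number of cells per table will be

$$b^*:=\frac k\delta\quad(d=1),\qquad\qquad b^*:=\frac{k\log(1/\delta)}{\Lambda(1/\delta)}+\Big(\frac k\delta\Big)^{1/d}\quad(d\ge2). \tag{3}$$

The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences.

### 2.2 Concentration Inequalities

We use four standard facts.

**F1** (Chernoff). If $Y_i\in[0,M]$ are independent, then $\Pr(\sum Y_i>2\sum\mathbb EY_i+y)\le e^{-y/M}$. This follows from $\mathbb Ee^{Y_i/M}\le e^{2\mathbb EY_i/M}$.

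**F2** (Convex concentration [3, Theorem 6.10]). If $x$ has independent coordinates in $[-2,2]$ and $B$ is a linear map into a Euclidean space, then for $y>0$,
$$\Pr\big(\|Bx\|>(\mathbb E\|Bx\|^2)^{1/2}+y\big)\le\exp\big(-y^2/(32\|B\|^2)\big).$$

**F3** (Matrix Chernoff [17, Lemmas 3.4 and 5.8]). If $W$ is a sum of independent positive semidefinite matrices of norm at most one, then $\mathbb E\operatorname{tr}e^{xW}\le\operatorname{tr}\exp((e^x-1)\mathbb EW)$ for $x>0$.

**F4** (Decoupling [5, Theorem 1]). Let $(Y_i)$ be independent, let $(Y_i')$ be an independent copy, and let the functions $F_{ij}$ take values in a Banach space. For an absolute constant $C_0$ and all $y>0$,
$$\Pr\Big(\Big\|\sum_{i\ne j}F_{ij}(Y_i,Y_j)\Big\|\ge y\Big)\le C_0\Pr\Big(C_0\Big\|\sum_{i\ne j}F_{ij}(Y_i,Y'_j)\Big\|\ge y\Big).$$

## 3 Value Function Approximation with a Fixed Number of Hashes

### 3.1 Reduction to a Distance

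Let $\Delta(f):=\|f-\Pi_Vf\|_\mu$. This is a seminorm that vanishes on $V$. Our first lemma applies the usual Pythagorean argument for projected fixed points to the nested spaces $V\subseteq\operatorname{range}\Phi$.

**Lemma 1.** *For every $H$, $\ \|\tilde Q-\Phi\theta^\pi\|_\mu^2\le\Delta(\Phi\theta^\pi)^2/(1-\kappa^2)$. In particular, (1) holds whenever $\Delta(\Phi\theta^\pi)^2\le L^2\|\theta^\pi\|_2^2/k$.*

*Proof.* Let $f=\tilde Q-\Phi\theta^\pi$. Since $\Pi_V\Pi=\Pi_V$, the two fixed point equations give $\Pi_Vf=\Pi_VP_\lambda f$. Hence $\|f\|_\mu^2=\|\Pi_Vf\|_\mu^2+\Delta(f)^2\le\kappa^2\|f\|_\mu^2+\Delta(\Phi\theta^\pi)^2$. The second claim follows from $1-\kappa^2\ge1-\kappa$. $\square$

The next lemma is the known variance bound. As in Kabán [12], averaging over inputs avoids a union bound over them.

**Lemma 2** (Based on [12, 19]). *For fixed $x_1,\dots,x_r\in\mathbb R^n$ and $y>0$,*
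$$\Pr\Big(\sum_i\Delta(\Phi x_i)^2>y\Big)\le\Big(\frac{2L^2\sum_i\|x_i\|_2^2}{by}\Big)^d .$$

*Proof.* Let $H^{(l)}$ be the block of $H$ belonging to table $l$. For $x\in\mathbb R^n$,
$$\Phi H^{(l)T}H^{(l)}x-\Phi x=\sum_{i<j}\mathbb I_{[h_l(i)=h_l(j)]}\,\xi_l(i)\xi_l(j)\,\big(x(j)f_i+x(i)f_j\big).$$
The summands are uncorrelated, so the expected squared norm is at most $2L^2\|x\|_2^2/b$. The first term on the left lies in $V$. Each table thus gives an upper bound on $\sum_i\Delta(\Phi x_i)^2$, and these $d$ bounds are independent. Apply Markov's inequality to each. $\square$

Lemmas 1 and 2 show that $b\ge2k\delta^{-1/d}$ suffices for (1) to hold with probability $1-\delta$. This is optimal for $d=1$. To improve it for $d\ge2$, we construct a vector $w\in\mathbb R^m$, adapted to the collisions, with $\Phi H^Tw$ close to $\Phi\theta$. The vector is used only in the analysis.

In Sections 3.2 and 3.3 we fix $d\ge2$ and $\theta\in\mathbb R^n$, normalize $L=\|\theta\|_2=1$, and assume that $b$ exceeds a large constant depending on $d$. We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Cb^{-d}$.

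### 3.2 Heavy Features

Let $K=24d$. The *heavy* features are those in $J:=\{j:\sigma_j+\theta_j^2>K/b\}$, and the others are *light*. The set $J$ is deterministic, and $|J|\le2b/K\le b/2$.

Consider the bipartite graph that joins each heavy feature to its $d$ cells. The *cycle rank* of a component is its number of edges, minus its number of vertices, plus one. A component is *good* if its cycle rank is at most $d-2$, and *bad* otherwise.

**Lemma 3.** *(a) W.o.p., every component has at most $C\log b$ features, of which at most $2d+1$ satisfy $\theta_j^2>b^{-1/2}$.*

*(b) Two given distinct heavy features lie in a common bad component with probability at most $Cb^{-d}$.*

*Proof.* Fix a set $I$ of $r\ge1$ heavy features. We bound the probability $p_\ell$ that $I$ lies in a component with exactly $\ell$ features and cycle rank at least $\nu$.

Call a pair $(j,l)$ a slot, and say that slots $(i,l)$ and $(j,l)$ match if $h_l(i)=h_l(j)$. Suppose that the component has feature set $S$ and $u$ cells. The matches form a graph on the $d\ell$ slots of $S$ with $u$ connected pieces. Its spanning forests have $d\ell-u$ edges, which is $\ell-1$ plus the cycle rank.

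By connectivity, some $\ell-1$ matches project to a spanning tree on $S$. They form a forest on the slots, and this forest can be extended by $\nu$ further matches. For a given $S$, Cayley's formula leaves at most $\ell^{\ell-2}d^{\ell-1}(d\ell^2)^\nu$ candidates for the extended forest. Each is present with probability $b^{1-\ell-\nu}$. There are at most $(2b/K)^{\ell-r}/(\ell-r)!$ choices of $S\supseteq I$. Using $1/(\ell-r)!\le\ell^r(e/\ell)^\ell$ and $2ed/K<1/4$, we obtain
$$p_\ell\le C_{d,r,\nu}\,2^{-\ell}\,b^{1-r-\nu}.$$

For the size bound in (a), take $(r,\nu)=(1,0)$ and sum over $j\in J$ and $\ell>C\log b$. For the other bound in (a), take $(r,\nu)=(2d+2,0)$. At most $b^{1/2}$ features have $\theta_j^2>b^{-1/2}$, so there are at most $b^{d+1}$ sets $I$ to consider. For (b), take $(r,\nu)=(2,d-1)$. $\square$

If a cell $\beta$ lies in the component of $j\in J$, its distance from $j$ is odd. We write this distance as $2\rho(j,\beta)+1$ and call $\rho(j,\beta)$ the *level* of $\beta$. The next lemma isolates one heavy feature from all the others, using weights that shrink by a factor $q$ per level.

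**Lemma 4.** *There are vectors $w_j\in\mathbb R^m$, $j\in J$, depending only on the heavy columns of $H$, with the following properties.*

1. *$w_j$ is supported on the component of $j$, and $|w_j(\beta)|\le q^{1-\rho(j,\beta)}$.*
2. *$H_j\cdot w_j=1$. For heavy $i\ne j$ we have $|H_i\cdot w_j|\le1$, and $H_i\cdot w_j=0$ unless $i$ and $j$ lie in a common bad component.*
3. *Multiplying each heavy column $H_i$ by a sign $\chi_i$ multiplies $w_j$ by $\chi_j$.*

*Proof.* All choices below follow a fixed rule that looks only at the graph. In a bad component take $w_j=H_j/d$.

Now let the component be good. Suppose first that $j$ has a cell $\beta$ such that deleting the edge $j\beta$ separates from $j$ a tree containing $\beta$. Root this tree at $\beta$. Each of its features $i$ has one parent cell $\beta'$ and exactly $q$ child cells $\beta''$. Set
$$w_j(\beta)=H_j(\beta),\qquad w_j(\beta'')=-\tfrac1qH_i(\beta')H_i(\beta'')\,w_j(\beta'),$$
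and let $w_j$ vanish off the tree. Then $H_j\cdot w_j=1$, $H_i\cdot w_j=0$ for every other heavy $i$, and the entries at level $\rho$ of the tree have magnitude $q^{-\rho}$. This covers every component that is a tree, and hence every good component when $d=2$.

Otherwise the cycle rank $\nu$ lies in $[1,d-2]$. Repeatedly deleting vertices of degree one leaves a connected *core* with the same cycle rank and minimum degree at least two. The deleted vertices form trees hanging from the core, which we orient away from it. A feature has a child cell unless all $d$ of its edges lie in the core. For each feature with a child cell, use the construction above with such a cell.

Summing over core vertices, with degrees taken in the core,
$$\sum_v(\deg v-2)=2(\nu-1)<2(d-2).$$
So at most one feature $j$ remains. For it, choose any of its cells $\beta$ and set
$$w_j=H_j(\beta)\Big(\mathbf 1_\beta-\sum_{i\in J\setminus\{j\}}H_i(\beta)\,w_i\Big),$$
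where $\mathbf 1_\beta$ is the unit vector of $\beta$. This satisfies property 2.

Each $i$ contributing to the sum is a core feature or a child of the core cell $\beta$. The supports of these $w_i$ are therefore disjoint and avoid $\beta$. Since $\rho(j,\cdot)\le\rho(i,\cdot)+1$, property 1 follows. In all cases, property 3 can be read off the formulas. $\square$

Light features act as noise in the cells that $w_j$ uses. Define the *load* of a cell, and the associated Euclidean norm on $\mathbb R^m$, by
$$N_\beta:=1+b\sum_{i\notin J}\sigma_i|H_i(\beta)|,\qquad\|w\|_N^2:=\sum_\beta N_\beta\,w(\beta)^2 .$$
With $\beta$ ranging over the cells in the component of $j$, put
$$X_j:=\sum_\beta q^{-2\rho(j,\beta)}N_\beta,\qquad X:=\sum_{j\in J}\theta_j^2X_j .$$
Then $\|w_j\|_N^2\le q^2X_j$. The iterated logarithm enters through the tail of $X_j$.

**Lemma 5.** *For every $t\ge1$, $\ \Pr(X>Ct)\le e^{-t\Lambda(t)}$. Moreover, w.o.p. all $X_j$ and all $N_\beta$ are at most $C\log b$.*

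*Proof.* Let $g(x)=x+(e^{Kx}-1)/K$. A light feature has $b\sigma_i\le K$, so convexity gives $e^{xb\sigma_i}-1\le(b\sigma_i/K)(e^{Kx}-1)$. For fixed $x_\beta\ge0$ it follows that
$$\mathbb E\,e^{\sum_\beta x_\beta N_\beta}=e^{\sum_\beta x_\beta}\prod_{i\notin J}\prod_{l=1}^d\Big(1+\frac1b\sum_{\beta\text{ in table }l}(e^{x_\beta b\sigma_i}-1)\Big)\le e^{\sum_\beta g(x_\beta)}. \tag{4}$$

Fix $j\in J$ and let $Y_\rho$ be the number of cells at level $\rho$, so that $Y_0=d$. Let $\mathcal F_\rho$ record the heavy features within distance $2\rho$ of $j$ and their positions. This determines the cells at levels up to $\rho$.

Given $\mathcal F_\rho$, the positions of the other heavy features are independent and uniform outside the levels below $\rho$. These levels occupy at most $|J|\le b/2$ cells of each table. Each remaining heavy feature thus meets level $\rho$ with probability at most $2Y_\rho/b$, and if it does, it adds at most $q$ cells to the next level. Hence, for $x\ge0$,
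$$\mathbb E[e^{xY_{\rho+1}}\mid\mathcal F_\rho]\le\exp\big(\tfrac4KY_\rho(e^{qx}-1)\big).$$

Define
$$\psi_0=0,\qquad\psi_{r+1}(x)=g(x)+\tfrac4K\big(e^{q\psi_r(x/q^2)}-1\big),\qquad\psi=\sup_r\psi_r .$$
Induction on $r$ gives, for every $\rho$,
$$\mathbb E\Big[\exp\sum_{i<r}Y_{\rho+i}\,g(xq^{-2i})\,\Big|\,\mathcal F_\rho\Big]\le e^{Y_\rho\psi_r(x)} .$$
Applying (4) conditionally on the heavy columns, we conclude that $\mathbb Ee^{xX_j}\le e^{d\psi(x)}$.

It remains to bound $\psi$. Let $x_0>0$ satisfy $g(x_0)=1/(2q)$. Because $4(e-1)/K\le1/(2q)$, induction on $r$ shows that $\psi\le1/q$ on $[0,x_0]$. The numbers $y_i=\psi(x_0q^{2i})$ satisfy $y_i\le g(x_0q^{2i})+e^{qy_{i-1}}$.

Since $g(x_0q^{2i})$ grows at most doubly exponentially in $i$, there is an $i_0$, depending only on $d$, such that
$$\tau_{i+i_0}\ge\max\{16q^2,\ 4q\,g(x_0q^{2i})\}\quad\text{for all }i\ge0 .$$
We claim that $2qy_i\le\tau_{i+i_0}$. This holds for $i=0$, and the inductive step is
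$$2qy_i\le\tfrac12\tau_{i+i_0}+2q\sqrt{\tau_{i+i_0}}\le\tau_{i+i_0}.$$

Let $c_0=x_0q^{-2(i_0+1)}$, so that $c_0\Lambda(t)=x_0q^{2i}$ with $i=\log^*t-1-i_0$. If $i\ge0$, then $\psi(c_0\Lambda(t))\le\tau_{\log^*t-1}<t$. If $i<0$, then $\psi(c_0\Lambda(t))\le1/q\le t$. In both cases
$$\mathbb E\exp(c_0\Lambda(t)X_j)\le e^{dt}. \tag{5}$$

By convexity and $\sum_j\theta_j^2\le1$, (5) also holds for $X$. As $\Lambda\ge1$, Markov's inequality gives $\Pr(X>(d+1)t/c_0)\le e^{-t\Lambda(t)}$. The last assertion follows from (5) with $t=1$, from (4) for a single cell, and from union bounds. $\square$

### 3.3 Light Features

Lemma 5 controls the total mass that collides with our weights. The error, however, is the norm of a sum of feature functions, and these may be strongly correlated. A generic sub-Gaussian bound would lose a factor that grows with the confidence level. The next lemma loses only a constant, provided that no direction carries much of the variance. We write $zz^*$ for the operator $\langle z,\cdot\rangle z$, and fix $\zeta:=1/(8d)$.

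**Lemma 6.** *Let $z_i$ be finitely many independent symmetric random vectors in a Euclidean space, and let $U=\sum_i\|z_i\|^2$.*

*(a) W.o.p., $\|\sum_iz_i\|^2\le CU\log b$.*

*(b) If $\mathbb EU\le v$ and $\|\sum_i\mathbb Ez_iz_i^*\|\le vb^{-\zeta}$, then w.o.p. $\|\sum_iz_i\|^2\le C(U+v)$.*

*Proof.* By symmetry we may replace each $z_i$ with $\chi_iz_i$, where the $\chi_i$ are fresh uniform signs. Part (a) is F2 applied to these signs, since the map $\chi\mapsto\sum\chi_iz_i$ has squared norm at most $U$.

For (b), assume $v>0$ and set
$$\eta=vb^{-\zeta/2},\qquad\hat z_i=z_i/\max\{\|z_i\|,\sqrt\eta\},\qquad W=\sum_i\hat z_i\hat z_i^* .$$
Then $\|\mathbb EW\|\le b^{-\zeta/2}$ and $\operatorname{tr}\mathbb EW\le b^{\zeta/2}$. Apply F3 with $e^x-1=b^{\zeta/2}$. Since $e^y-1\le2y$ on $[0,1]$, we get $\mathbb E\operatorname{tr}(e^{xW}-I)\le2b^\zeta$. With $C_1=2+2d/\zeta$, Markov's inequality gives
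$$\Pr(\|W\|>C_1)\le\frac{2b^\zeta}{(1+b^{\zeta/2})^{C_1}-1}\le2b^{-d}.$$

Condition on vectors $z_i$ for which $\|W\|\le C_1$. The terms with $\|z_i\|^2>\eta$ sum to $\sum\chi_i\|z_i\|\hat z_i$, which has squared norm at most $C_1U$. For the remaining terms, the map $\chi\mapsto\sum\chi_iz_i$ has squared norm at most $C_1\eta$. By F2, their sum has norm at most $\sqrt U+\sqrt v$, except with probability $\exp(-b^{\zeta/2}/(32C_1))$. $\square$

To meet the hypothesis of (b), we set aside the dominant directions of the features. View $\Phi$ as a map from $\mathbb R^n$ to functions with the norm $\|\cdot\|_\mu$. Its squared singular values sum to one. Let $u_1,\dots,u_r$ be the left singular vectors whose squared singular values exceed $b^{-\zeta}$, and let $\Gamma$ project onto their orthogonal complement. Then
$$r\le b^\zeta,\qquad u_i=\Phi x_i\ \text{ for some }x_i\text{ with }\|x_i\|_2^2\le b^\zeta,\qquad\|\Gamma\Phi\|^2\le b^{-\zeta}. \tag{6}$$
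We first measure errors in a Euclidean norm that discounts these directions:
$$\|f\|_*^2:=\|\Gamma f\|_\mu^2+\|f\|_\mu^2/\log b .$$

**Lemma 7.** *There is a random $w\in\mathbb R^m$ such that $\Phi H^Tw-\Phi\theta=E_1+E_2$, where $\mathbb E\|E_1\|_\mu^2\le Cb^{-d}$ and, w.o.p., $\|E_2\|_*^2\le C(1+X)/b$.*

*Proof.* We first bound the noise from light features for a general weight vector. We then approximate the heavy and light parts of $\Phi\theta$ separately.

*Step 1: noise.* We claim that if $w'\in\mathbb R^m$ is independent of the light columns, then w.o.p.
$$\Big\|\sum_{i\notin J}(H_i\cdot w')f_i\Big\|_*^2\le C\|w'\|_N^2/b. \tag{7}$$
Condition on $w'$. The sum consists of the independent symmetric vectors $z_{i,l}=\xi_l(i)\,w'(l,h_l(i))\,f_i$. Let $U=\sum\|z_{i,l}\|_\mu^2$ and $v=\|w'\|_2^2/b$. Then
$$\mathbb EU\le v,\qquad U+v=\|w'\|_N^2/b,\qquad\sum_{i,l}\mathbb E\,(\Gamma z_{i,l})(\Gamma z_{i,l})^*\preceq v\,(\Gamma\Phi)(\Gamma\Phi)^* .$$
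Apply Lemma 6(a) to the $z_{i,l}$ and, using (6), Lemma 6(b) to the $\Gamma z_{i,l}$. This proves (7).

*Step 2: the heavy part.* Let $w_{\rm heavy}=\sum_{j\in J}\theta_jw_j$. Then
$$\Phi H^Tw_{\rm heavy}-\sum_{j\in J}\theta_jf_j=E_1+\sum_{i\notin J}(H_i\cdot w_{\rm heavy})f_i,\qquad E_1:=\sum_{\substack{i,j\in J\\ i\ne j}}\theta_j(H_i\cdot w_j)f_i . \tag{8}$$

Multiply the heavy columns by fresh uniform signs $\chi_j$. This preserves the law of $H$, leaves the graph and the loads unchanged, and multiplies $H_i\cdot w_j$ by $\chi_i\chi_j$. Averaging over these signs and using Lemmas 4 and 3(b),
$$\mathbb E\|E_1\|_\mu^2\le2\sum_{i\ne j}\theta_j^2\sigma_i\,\mathbb E(H_i\cdot w_j)^2\le Cb^{-d}.$$

We next show that $\|w_{\rm heavy}\|_N^2\le C(1+X)$ w.o.p. Condition on everything except the signs $\chi_j$, and assume the w.o.p. events of Lemmas 3 and 5. Vectors $w_j$ from different components have disjoint supports. By Cauchy–Schwarz, the sum of the terms with $\theta_j^2>b^{-1/2}$ has squared $N$-norm at most $(2d+1)q^2X$.

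The squared $N$-norm of the sum of the other terms is a sum of independent variables, one per component. Each is at most $Cb^{-1/2}\log^3b$, and their expectations add up to at most $\sum_j\theta_j^2\|w_j\|_N^2\le q^2X$. By F1, the total is at most $2q^2X+1$ w.o.p. This proves the bound on $\|w_{\rm heavy}\|_N$. By (7), the sum over light features in (8) has squared $*$-norm at most $C(1+X)/b$ w.o.p.

*Step 3: the light part.* Condition on the heavy columns. In this step $i$ and $j$ range over light features. Let $Z$ be the set of cells of the first table that contain no heavy feature, and let $\omega=b/|Z|\in[1,2]$. Let $G_j$ be $H_j$ with its entries outside $Z$ set to zero, and put $w_{\rm light}=\omega\sum_j\theta_jG_j$. This vector is orthogonal to every heavy column, so
$$\Phi H^Tw_{\rm light}-\sum_j\theta_jf_j=\sum_i(\omega\|G_i\|_2^2-1)\theta_if_i+\omega\sum_{i\ne j}\theta_j(H_i\cdot G_j)f_i. \tag{9}$$

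For any independent mean-zero variables $x_i\in[-2,2]$, w.o.p.
$$\Big\|\sum_ix_i\theta_if_i\Big\|_*^2\le C/b. \tag{10}$$
Indeed, $\theta_i^2\le K/b$, so the left side has expectation at most $8K/b$. The map $x\mapsto\sum x_i\theta_if_i$ has squared norm at most $(K/b)(b^{-\zeta}+1/\log b)\le C/(b\log b)$. Thus F2 gives (10). The first sum in (9) has this form.

For the second sum, F4 allows us to replace the $G_j$ with independent copies $G_j'$. With $w'=\omega\sum_j\theta_jG_j'$, the decoupled sum is
$$\sum_i(H_i\cdot w')f_i-\sum_i\omega(H_i\cdot G_i')\,\theta_if_i .$$
Its second term is covered by (10). By (7), its first term has squared $*$-norm at most $C/b$ w.o.p., once we show that $\|w'\|_N^2\le C$ w.o.p.

To show this, condition on an $H$ with $\max_\beta N_\beta\le C\log b$, and consider $z_j=\theta_jG_j'$ in the norm $\|\cdot\|_N$. The loads in one table sum to at most $2b$, so $U=\sum_j\|z_j\|_N^2$ has mean at most $2$. Its terms are at most $C(\log b)/b$, so $U\le5$ w.o.p. by F1. In the orthonormal basis $\mathbf 1_\beta/\sqrt{N_\beta}$, the operator $\sum_j\mathbb Ez_jz_j^*$ is diagonal, with entries at most $N_\beta/b\le b^{-\zeta}$. Lemma 6(b) with $v=2$ gives $\|w'\|_N^2\le C$ w.o.p.

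The right side of (9) therefore has squared $*$-norm at most $C/b$ w.o.p. Taking $w=w_{\rm heavy}+w_{\rm light}$ and adding (8) and (9) completes the proof. $\square$

### 3.4 The Error Bound

There are so few discounted directions that $V$ approximates all of them at once. This lets us pass from $\|\cdot\|_*$ to $\Delta$.

**Lemma 8.** *For each $d\ge2$ there is a constant $C_2$ such that, for all $b\ge1$, all $\theta\in\mathbb R^n$ and all $t\ge1$,*
$$\Pr\Big(\Delta(\Phi\theta)^2>\frac{C_2\,t}{b}L^2\|\theta\|_2^2\Big)\le e^{-t\Lambda(t)}+\frac{C_2}{t\,b^{d-1}}.$$

*Proof.* Normalize $L=\|\theta\|_2=1$. Since $\Delta(\Phi\theta)\le1$, a large enough $C_2$ lets us assume that $t\le b$ and that $b$ is large. We may then discard events of probability $O(b^{1-d}/t)$, which includes events of probability $O(b^{-d})$.

By Lemma 7, $\Delta(\Phi\theta)\le\|E_1\|_\mu+\Delta(E_2)$. By Markov's inequality, $\|E_1\|_\mu^2\le t/b$ except with probability $Cb^{1-d}/t$.

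If $t>\sqrt b$, Lemmas 5 and 7 give, w.o.p.,
$$\Delta(E_2)^2\le\|E_2\|_*^2\log b\le C(\log b)^2/b\le Ct/b .$$

If $t\le\sqrt b$, Lemma 2 and (6) give
$$\Pr\Big(\sum_i\Delta(u_i)^2>\frac1{\log b}\Big)\le(2b^{2\zeta-1}\log b)^d\le Cb^{1/2-d}\le Cb^{1-d}/t .$$
Outside this event, Cauchy–Schwarz yields
$$\Delta(E_2)\le\|\Gamma E_2\|_\mu+\sum_i|\langle E_2,u_i\rangle_\mu|\,\Delta(u_i)\le\sqrt2\,\|E_2\|_* .$$
Finally, $\|E_2\|_*^2\le C(1+X)/b$ w.o.p., and $X\le Ct$ except with probability $e^{-t\Lambda(t)}$. $\square$

We can now state the main result.

**Theorem 2.** *For every $d\ge1$ there is a constant $C$ with the following property. Take any MDP, policy and features as in Section 2, and any $\lambda\in[0,1]$, $\epsilon\in(0,1)$ and $\delta\in(0,\frac12]$. If $b\ge Cb^*$, with $b^*$ given by (3), then the value estimates of SARSA($\lambda$) with $d$ tug-of-war tables of $b$ cells converge almost surely to a function $\tilde Q$. With probability at least $1-\delta$ over the hash functions,*
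$$\|\tilde Q-\Phi\theta^\pi\|_\mu\le\epsilon\,\|\theta^\pi\|_2\,\big(\mathbb E_\mu\|\phi\|_2^2\big)^{1/2},$$
*and hence (2) holds. For $d=1$ one may take $C=2$.*

*Proof.* Convergence was shown in Section 2.1, and the case $d=1$ follows from Lemmas 1 and 2.

For $d\ge2$, put $x=\log(1/\delta)$ and $t=b/(C_2k)$, so that $t\ge(C/C_2)\,x/\Lambda(1/\delta)$. Since $\Lambda(1/\delta)=O(\sqrt x)$ for $x\ge\log2$, a large $C$ ensures $t\ge\max\{1,\sqrt x\}$. By Lemmas 1 and 8, the failure probability is at most
$$e^{-t\Lambda(t)}+C_2^2\,k\,b^{-d}.$$

The second term is at most $\delta/2$ for large $C$, because $b\ge C(k/\delta)^{1/d}$. For the first, note that $1/\delta\le e^{t^2}\le e^{e^t}$, so $\log^*(1/\delta)\le\log^*t+2$. Thus $t\Lambda(t)\ge Cx/(C_2q^4)\ge2x$ for large $C$, and the first term is at most $\delta^2\le\delta/2$. $\square$

The two terms of $b^*$ reflect two ways of losing a feature. Another feature may share all of its cells, or a large tree of collisions may bury it in noise. The next section shows that both occur at the rates in Theorem 2.

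## 4 Worst-Case Study

### 4.1 A Family of MDPs

Fix $\gamma$, $\lambda$ and $\epsilon\le1/4$, so that $k\ge16$. In this section features are indexed from $0$. Let $\sigma_0=16\epsilon^2$, and let $\sigma_1,\dots,\sigma_n$ be positive masses with sum at most one.

Take a Sylvester–Hadamard matrix of order between $n+1$ and $2(n+1)$, with columns $u_0,u_1,\dots$, where $u_0$ is all ones. Our MDP has one state for each row and a single action. The next state is always uniform, and the reward is the constant $(1-\gamma)\sqrt{\sigma_0}$. The features are $f_j=\sqrt{\sigma_j}\,u_j$ for $0\le j\le n$.

Here $Q^\pi=f_0$, the vector $\theta^\pi$ is the unit vector $\mathbf 1_0$, and $\|\phi(s)\|_2=L\le\sqrt2$ at every state. Guarantees (1) and (2) therefore coincide.

A *representation* of $y\in\mathbb R^m$ is an identity $y=\sum_{j\ge1}v_jH_j$. Its *cost* is $\sum_{j\ge1}v_j^2/\sigma_j$.

**Lemma 9.** *If $H_0$ has a representation of cost at most $k/16$, then (1) and (2) fail.*

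*Proof.* The operator $P^\pi$ projects onto constants, so $P_\lambda=\kappa P^\pi$. The matrix with entries $A_{ij}=\langle f_i,(I-P_\lambda)f_j\rangle_\mu$ is thus
$$A=\operatorname{diag}(16/k,\ \sigma_1,\dots,\sigma_n).$$
Write $Q^\pi-\tilde Q=\Phi x$ with $x=\mathbf 1_0-H^Tw$. The fixed point equation for $\tilde Q$ reads $HAx=0$. It follows that $x^TAx=\mathbf 1_0^TAx=16x_0/k$.

The representation gives a vector $\bar v=(1,-v_1,\dots,-v_n)$ in the kernel of $H$, so $\bar v\cdot x=1$. By Cauchy–Schwarz,
$$1\le(\bar v^TA^{-1}\bar v)(x^TAx)\le\frac k8\cdot\frac{16x_0}k=2x_0 .$$
The features are orthogonal, so $\|Q^\pi-\tilde Q\|_\mu\ge\sqrt{\sigma_0}\,x_0\ge2\epsilon>\epsilon L$. $\square$

This already gives a counterexample to Theorem 2 of [1]. Take $d=1$, $\lambda=1$ and $\epsilon=1/8$. Give feature $1$ mass $1/2$, and let $m^2$ further features share the remaining $1/2$. With probability $1/m$, features $0$ and $1$ collide. Then $H_0$ has a representation of cost $2\le k/16$, and (2) fails.

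There are $O(m^2)$ states, so the cited theorem would bound the failure probability by $O(m^2e^{-m/768})$, which is false for large $m$. Its full-rank assumption does not help, since $\Phi H^T$ has full column rank except with probability at most $me^{-m}$.

### 4.2 Trees of Collisions

We first show that many features of small mass can represent any vector at moderate cost.

**Lemma 10.** *Let sufficiently many features share a total mass of $1/2$ equally. With probability at least $0.9$, every $y\in\mathbb R^m$ has a representation of cost at most $4b\|y\|_2^2$ that uses only these features.*

*Proof.* Since $\mathbb EH_jH_j^T=I/b$, the matrix $W=\sum_j\sigma_jH_jH_j^T$ tends to $I/(2b)$ in probability as the number of these features grows. When $W\succeq I/(4b)$, the coefficients $v_j=\sigma_jH_j\cdot W^{-1}y$ represent $y$ at cost $y^TW^{-1}y\le4b\|y\|_2^2$. $\square$

To lower the cost further, we use a tree of collisions to spread $H_0$ thinly over many cells. The branching of the tree grows like a tower from the leaves to the root.

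**Lemma 11.** *For each $d\ge2$ there is a constant $C_3\ge1$ with the following property. Let $p\ge2$ be a power of two, let $\ell\ge\log^*p$, and suppose $b\ge4d(4q)^\ell p$. Then there are masses with sum at most one such that, with probability at least $\exp(-C_3q^\ell p)$, the column $H_0$ has a representation of cost at most $6dq^\ell b/p$.*

*Proof.* Let $B_0=1$, $z_i=2^{2-i}B_i$ and $B_{i+1}=2^{z_i}$. We have $z_i\ge4\tau_i$ for all $i$. Indeed $z_0=4$, and since $\tau_i\ge i+1$,
$$z_{i+1}\ge2^{1-i}16^{\tau_i}\ge2^{1-i}4^{i+1}e^{\tau_i}\ge4\tau_{i+1}.$$
The $B_i$ are thus increasing powers of two with $B_i\ge2^i\tau_i$. Let $r$ be the least index with $B_r\ge p$, so that $1\le r\le\ell$, and lower $B_r$ to $p$.

For $0\le i<r$, create a class of $M_i=\lfloor b/(4^{i+1}B_i)\rfloor$ features, each of mass $2^iB_i/b$. These classes have total mass at most $1/2$. Add the features of Lemma 10.

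*The construction.* Start with the residual $H_0$ and process the classes in the order $i=r-1,\dots,0$. Before stage $i$, the residual will have $N=dq^{r-1-i}p/B_{i+1}$ nonzero entries, each of magnitude $B_{i+1}/p$. This holds initially. Put
$$D=B_{i+1}/B_i,\qquad n_i=ND=dq^{r-1-i}p/B_i .$$
The stage *succeeds* if each of the $N$ cells in the support of the residual contains exactly $D$ features of class $i$, and the other $qn_i$ cells of these features are distinct and lie outside the support.

On success, give these features the coefficients $\pm B_i/p$, with signs chosen to reproduce the residual on its support, and subtract. The new residual has $qn_i$ nonzero entries of magnitude $B_i/p$, as the next stage requires.

*The cost.* Stage $i$ costs
$$n_i\Big(\frac{B_i}p\Big)^2\frac b{2^iB_i}\le2^{-i}\,\frac{dq^rb}p .$$
The final residual has squared norm $dq^r/p$, so Lemma 10 represents it at cost at most $4dq^rb/p$. The total is at most $6dq^rb/p$.

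*The probability.* The hypothesis on $b$ gives $4n_i\le M_i\le b/4$. The columns of class $i$ are independent of the earlier stages. There are at least $(M_i/(2D))^{n_i}$ ways to assign disjoint sets of $D$ features to the $N$ cells.

For a given assignment, the selected features hit their designated cells with probability $b^{-n_i}$. Expose their other $qn_i$ positions one at a time. Each avoids the support and the previously exposed positions with probability at least $1-2n_i/b\ge1/2$. The unselected features all avoid the support with probability at least $(1-N/b)^{M_i}\ge e^{-N/2}\ge2^{-n_i}$.

Different assignments give disjoint events. Given the earlier stages, stage $i$ therefore succeeds with probability at least
$$\Big(\frac{M_i}{2^{d+1}bD}\Big)^{n_i}\ge\big(2^{d+4+2i}B_{i+1}\big)^{-n_i}.$$
Using $\log_2B_{i+1}\le2^{2-i}B_i$ and $B_i\ge2^i$,
$$\sum_{i<r}n_i\,(d+4+2i+\log_2B_{i+1})\le dq^rp\sum_{i\ge0}2^{-i}(d+8+2i)\le Cq^rp .$$
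All stages thus succeed with probability at least $2^{-Cq^rp}$. The event of Lemma 10 is independent of them and contributes a factor of at least $0.9$. Since $r\le\ell$, the lemma follows. $\square$

### 4.3 The Lower Bound

**Theorem 3.** *For every $d\ge1$ there is a constant $c>0$ with the following property. For all $\gamma\in[0,1)$, $\lambda\in[0,1]$, $\epsilon\in(0,\frac14]$, $\delta\in(0,\frac12]$ and integers $1\le b\le cb^*$, there are an MDP and features as in Section 2 for which (1) and (2) both fail with probability greater than $\delta$.*

*Proof.* By Lemma 9, it suffices to choose masses for which $H_0$ has a representation of cost at most $k/16$ with probability greater than $\delta$.

Suppose first that $b\le\frac12(k/(32\delta))^{1/d}$. Take $n=\lfloor k/16\rfloor\ge k/32$ features of mass $1/n$. Each has $H_j=\pm H_0$ with probability $2(2b)^{-d}$. At least one does so with probability at least $1-e^{-2\delta}>\delta$, and this gives a representation of cost $n$. This case settles $d=1$.

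Suppose next that $b\le k/(64d)$. Lemma 10 gives a representation of cost at most $4bd\le k/16$ with probability at least $0.9$.

In the remaining case, $d\ge2$, $b>\frac1{64}(k/\delta)^{1/d}$ and $b>k/(64d)$. Put $x=\log(1/\delta)$ and $\ell=\log^*(1/\delta)$. For $c\le1/128$, the assumption $b\le cb^*$ implies
$$b\le2ckx/q^{2\ell},\qquad\text{and hence}\qquad x/q^{2\ell}\ge1/(128dc).$$
By taking $c$ small, we may therefore assume that $x/q^{2\ell}$ is as large, and $\delta$ as small, as we wish.

Let $p$ be the power of two with
$$\frac x{4C_3q^\ell}<p\le\frac x{2C_3q^\ell}.$$
Then $p\ge2$ and $\log^*p\le\ell$. For small $\delta$ we also have $4d(4q)^\ell p\le2d\,4^\ell x\le\frac1{64}\delta^{-1/d}\le b$, so Lemma 11 applies. With probability at least $e^{-x/2}>\delta$, it gives a representation of cost at most
$$\frac{6dq^\ell b}p\le\frac{24dC_3q^{2\ell}b}x\le48dC_3\,ck .$$
This is at most $k/16$ for small $c$. $\square$

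## 5 Conclusion

For every fixed number $d$ of hashes per feature, the memory that tug-of-war hashing needs in order to preserve the limit of SARSA($\lambda$) is $\Theta(db^*)$, with $b^*$ given by (3). The dependence on $\epsilon$, $\delta$, $\gamma$ and $\lambda$ is optimal simultaneously. With one hash, the memory is proportional to $1/\delta$. With two, it is proportional to $\log(1/\delta)$ as long as $\delta\ge1/k$. Further hashes widen this range and save a factor $(d-1)^{2\log^*(1/\delta)}$.

Like the theorem of [1], our results concern the limiting value function of a fixed policy and assume fully random hash functions. For $d\ge2$ we have not optimized the constants, and we make no claim about their growth with $d$. Finite-time guarantees and hash families of limited independence remain open.
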